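# Sard's theorem and the complexity of decentralized Riemannian stochastic recursive momentum on compact submanifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of $n$ nodes minimizes an average $f$ of nonconvex costs over a compact $m$-dimensional submanifold. The nodes use streaming stochastic gradients that have bounded variance and are Lipschitz in mean square. Deng and Hu showed that their recursive momentum method, DPRSRM, reaches squared gradient norm $\epsilon$ with $\mathcal O(\epsilon^{-3/2})$ oracle calls per node. We bound the cost of the same iteration, with retuned constant parameters, by covering numbers of the near-critical values of $f$.

For a fixed problem, small $\epsilon$ and success probability $3/4$, the cost per node is $\mathcal O(\log^2(1/\epsilon)/(n\epsilon))$ when $f$ and the manifold are analytic or semialgebraic, and $\epsilon^{-1-o(1)}/n$ when they are $C^\infty$. No convexity, gradient dominance or nondegeneracy is assumed. These bounds nearly match an $\Omega(1/(n\epsilon))$ lower bound for all algorithms. For $f\in C^p$ we obtain the exponent $1+\frac12\min\{1,m/p\}$. For $m,p\ge2$ we show that this is the exact worst-case exponent of the method at these parameter scales. The constants depend on the problem and may be exponential in $m$.

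## 1. Introduction

Principal component analysis and subspace learning on distributed data lead to the problem

$$
\min\ \frac1n\sum_{i=1}^n f_i(x_i)\qquad\text{s.t.}\quad x_1=\dots=x_n,\quad x_i\in\mathcal M, \tag{1.1}
$$

where $\mathcal M\subset\mathbb R^D$ is a compact $C^\infty$ submanifold without boundary, of dimension $m\ge1$. In the online setting, node $i$ sees $f_i$ only through a stochastic first-order oracle (SFO) and discards each sample after use. We ask how many oracle calls per node are needed to make $\|\operatorname{grad}f\|^2\le\epsilon$, where $f=\frac1n\sum_if_i$.

Estimating one gradient to this accuracy takes order $1/(n\epsilon)$ samples per node, whereas the general guarantees for variance reduction have order $\epsilon^{-3/2}$. Those guarantees charge the algorithm for crossing every level of $f$ at the smallest admissible slope. On a compact manifold, Sard's theorem says that a sufficiently differentiable function is flat at only a few of its levels. We turn this fact into a complexity bound that nearly closes the gap.

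### 1.1 Related works

Decentralized stochastic methods on the Stiefel manifold with complexity $\mathcal O(\epsilon^{-2})$ appear in [5, 25], and [16] obtains linear speedup for a landing method. Recursive momentum is due to Cutkosky and Orabona [6]. It was carried to manifolds in [11], and to Euclidean networks, with linear speedup, in [22]. Deng and Hu [7] introduced DPRSRM and proved the bound $\mathcal O(\epsilon^{-3/2})$ for (1.1). This order is optimal in Euclidean space [2], and a related lower bound persists under higher-order smoothness [1]. Both lower bounds let the dimension grow as $\epsilon\to0$.

Order $\epsilon^{-1}$, up to logarithms, is known under convexity [10, 15] or a global Kurdyka–Łojasiewicz condition [8]. These hypotheses exclude saddle points and nonglobal minima. For definable functions, Kurdyka [13] bounds the length of gradient trajectories using the smallest slope on each level set, and Josz [12] derives improved rates for deterministic gradient descent. Our counting of levels is related to these arguments. Its geometric input is Yomdin's quantitative Sard theorem [23, 24].

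In fixed dimension, grid-based methods outperform gradient descent when the oracle is exact [4, 19, 20]. With noise, one can estimate the whole gradient field of a $C^p$ function by nonparametric regression, at the rate $\tilde{\mathcal O}(\epsilon^{-1-m/(2p-2)})$ [18]. An exponent near one is therefore not surprising in information-theoretic terms. That approach, however, stores and searches a grid of size exponential in $m$. We show that such an exponent is attained by a local streaming iteration that stores a few vectors and whose updates do not depend on $p$.

### 1.2 Contribution

- **A bound for each objective.** Under the assumptions of [7], we bound the cost of DPRSRM by covering numbers of the near-critical values of $f$ (Theorem 3.3). The bound has linear speedup in $n$. It holds once $\epsilon$ is below a threshold that is polynomial in the spectral gap and $1/n$.
- **Near-optimality without landscape assumptions.** For analytic, semialgebraic and $C^\infty$ problems, the method nearly attains the cost of estimating one gradient (Corollary 3.4). No algorithm can avoid that cost (Theorem 3.5).
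- **The exact exponent of the method.** For $m,p\ge2$, at the parameter scales used here and in [7], the worst-case exponent over $C^p$ objectives is $1+\frac12\min\{1,m/p\}$ (Theorem 3.6). It is below $3/2$ exactly when $p>m$. The borderline $p=m$ is the smoothness required by the Morse–Sard theorem.

| Result | Objective $f$ | Communication rounds per iteration | Oracle calls per node |
|---|---|---|---|
| [5, 25] | Lipschitz gradient | multiple | $\mathcal O(\epsilon^{-2})$ |
| [7] | Lipschitz gradient | single | $\mathcal O(\epsilon^{-3/2})$ |
| This paper | $C^p$, $p>m$ | single | $\tilde{\mathcal O}(\epsilon^{-1-m/(2p)}/n)$ |
| This paper | $C^\infty$ | single | $\epsilon^{-1-o(1)}/n$ |
| This paper | analytic or semialgebraic | single | $\tilde{\mathcal O}(\epsilon^{-1}/n)$ |

*Table 1. The last three rows concern a fixed problem and small $\epsilon$.*

### 1.3 Notation

We write $\Pi_x$ for the orthogonal projector onto $T_x\mathcal M$ and $\mathcal P_{\mathcal M}$ for a measurable nearest-point map. For a stack $\mathbf z=(z_1,\dots,z_n)$, put $\hat z=\frac1n\sum_iz_i$ and $|\mathbf z|^2=\frac1n\sum_i\|z_i\|^2$. A single vector is identified with the stack of its $n$ copies. Set $\bar x=\mathcal P_{\mathcal M}(\hat x)$ and

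$$
\Delta=\max_{\mathcal M}f-\min_{\mathcal M}f,\qquad G_{\max}=\max_{i,x}\|\operatorname{grad}f_i(x)\|.
$$

The notation $\tilde{\mathcal O}$ hides powers of $\log(1/\epsilon)$.

## 2. Preliminary

### 2.1 Stationary point

**Definition 2.1.** A stack $\mathbf x\in\mathcal M^n$ is *$\epsilon$-stationary* if $|\mathbf x-\bar x|^2\le\epsilon$ and $\|\operatorname{grad}f(\bar x)\|^2\le\epsilon$. A random stack is *$\epsilon$-stationary in expectation* if both quantities have mean at most $\epsilon$.

The second notion is the one used in [7].

### 2.2 Proximal smoothness

A compact smooth submanifold has positive reach [9], and $\mathcal P_{\mathcal M}$ is smooth in a tube around it. There is a constant $c_{\mathcal M}$ such that, for $x,y\in\mathcal M$ and $z\in\mathbb R^D$,

$$
\begin{gathered}
\|\Pi_x-\Pi_y\|\le c_{\mathcal M}\|x-y\|,\qquad \|(I-\Pi_x)(y-x)\|\le c_{\mathcal M}\|y-x\|^2,\\
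\operatorname{dist}(x+z,\mathcal M)\le\|(I-\Pi_x)z\|+c_{\mathcal M}\|z\|^2 .
\end{gathered}\tag{2.1}
$$

The last inequality follows by comparison with the geodesic of initial velocity $\Pi_xz$. If $\operatorname{grad}f$ is Lipschitz, then $f\circ\mathcal P_{\mathcal M}$ has a Lipschitz gradient in a tube, and this gradient equals $\operatorname{grad}f$ on $\mathcal M$. Finally, for $\mathbf x\in\mathcal M^n$,

$$
\|\hat x-\bar x\|\le\min_i\|\hat x-x_i\|\le|\mathbf x-\hat x|,\qquad |\mathbf x-\bar x|\le2|\mathbf x-\hat x|. \tag{2.2}
$$

### 2.3 Near-critical values

Define

$$
\Sigma_f(\gamma)=\{f(x):x\in\mathcal M,\ \|\operatorname{grad}f(x)\|\le\gamma\}.
$$

Let $N_f(\gamma)$ be the least number of closed intervals of length $\gamma$ that cover $\Sigma_f(\gamma)$. Our complexity measure is

$$
\Lambda_f(\epsilon)=\sum_{j=1}^{\lceil\log_2(1/\epsilon)\rceil}N_f(2^j\sqrt\epsilon).
$$

**Lemma 2.2.** For $f\in C^1(\mathcal M)$ and $\epsilon\le1/2$, the following hold.

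1. $\Lambda_f(\epsilon)\le\Delta\epsilon^{-1/2}+\lceil\log_2(1/\epsilon)\rceil$.
2. If $f\in C^p$ for an integer $p\ge2$, then $\Lambda_f(\epsilon)=\mathcal O(\epsilon^{-m/(2p)})$. The constant depends only on $\mathcal M$, $p$ and a bound on $\|f\|_{C^p}$.
3. If $f$ and $\mathcal M$ are both real analytic, or both semialgebraic, then $\Lambda_f(\epsilon)=\mathcal O(\log(1/\epsilon))$.

The proof is in Appendix A. As an example, take $f(x)=-\frac12x^\top Ax$ on the unit sphere, with $A$ symmetric. If the gradient has norm at most $\gamma$, then $x^\top Ax$ is within $\gamma$ of an eigenvalue. Hence $N_f(\gamma)\le D$, whatever the eigenvalue gaps.

## 3. Problem setup and the DPRSRM method

### 3.1 Problem setup

**Assumption 3.1.** The mixing matrix $W$ of the network is symmetric, nonnegative and doubly stochastic, and $\sigma_2:=\|W-\frac1n\mathbf 1\mathbf 1^\top\|<1$. The case $n=1$ is allowed.

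**Assumption 3.2.** Each $f_i$ is $C^1$, and the samples $\xi_{i,k}$ are independent. For all $x,y\in\mathcal M$,

$$
\begin{gathered}
\mathbb E\operatorname{grad}f_i(x,\xi_{i,k})=\operatorname{grad}f_i(x),\qquad
\mathbb E\|\operatorname{grad}f_i(x,\xi_{i,k})-\operatorname{grad}f_i(x)\|^2\le\nu_i^2,\\
\mathbb E\|\operatorname{grad}f_i(x,\xi_{i,k})-\operatorname{grad}f_i(y,\xi_{i,k})\|^2\le\bar L^2\|x-y\|^2 ,
\end{gathered}
$$

where $\bar L>0$ and $\nu^2:=\frac1n\sum_i\nu_i^2>0$.

By Jensen's inequality, each $\operatorname{grad}f_i$ is $\bar L$-Lipschitz. One SFO call is one evaluation of $\operatorname{grad}f_i(x,\xi)$.

### 3.2 The Algorithm

**Algorithm 1 (DPRSRM, Deng and Hu [7]).** All nodes start from the same $x_0\in\mathcal M$ and set $s_{i,0}=d_{i,0}=\operatorname{grad}f_i(x_0,\xi_{i,0})$. For $k=0,1,\dots$, node $i$ computes

$$
\begin{aligned}
x_{i,k+1}&=\mathcal P_{\mathcal M}\Big(\sum_jW_{ij}x_{j,k}-\alpha\,\Pi_{x_{i,k}}s_{i,k}\Big),\\
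q_{i,k+1}&=\operatorname{grad}f_i(x_{i,k+1},\xi_{i,k+1})+(1-\tau)\big(d_{i,k}-\operatorname{grad}f_i(x_{i,k},\xi_{i,k+1})\big),\\
d_{i,k+1}&=\min\{1,B/\|q_{i,k+1}\|\}\,q_{i,k+1},\\
s_{i,k+1}&=\sum_jW_{ij}s_{j,k}+d_{i,k+1}-d_{i,k}.
\end{aligned}
$$

We use the parameters

$$
\theta=\frac1{200\log(1/\epsilon)},\qquad
\tau=\frac{n\theta\epsilon}{300\nu^2},\qquad
\alpha=\frac{\sqrt{n\theta\tau}}{10\bar L},\qquad
B\ge B_0:=G_{\max}+8\sqrt n\,\nu . \tag{3.1}
$$

The choice $B=\infty$ is allowed. In terms of the target accuracy, [7] takes $\alpha\asymp\sqrt\epsilon$ and $\tau\asymp\epsilon$. The dependence of (3.1) on $\epsilon$ differs from this only by a logarithm.

### 3.3 Main results

**Theorem 3.3 (Consensus and optimality error).** Let Assumptions 3.1 and 3.2 hold, and let $\epsilon\le\epsilon_0:=c\,((1-\sigma_2)/n)^{c'}$. Here $c'$ is an absolute constant, and $c>0$ depends only on $\mathcal M,\nu,\bar L,G_{\max}$ and $\Delta$. Run Algorithm 1 with (3.1), and put

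$$
K_\epsilon=\Big\lceil\frac{11000\,(1+\bar L/\nu)\,\Lambda_f(\epsilon)}{\tau}\Big\rceil
=\mathcal O\Big(\frac{\nu(\nu+\bar L)\,\Lambda_f(\epsilon)\log(1/\epsilon)}{n\epsilon}\Big).
$$

Then $K_\epsilon\le\epsilon^{-7/4}$. For every integer $K\in[K_\epsilon,\epsilon^{-7/4}]$, the iterate $\mathbf x_k$ at an independent uniform index $k\in\{0,\dots,K-1\}$ is $\epsilon$-stationary with probability at least $3/4$.

**Corollary 3.4.** In the setting of Theorem 3.3, the following numbers of SFO calls per node, and of communication rounds, suffice.

1. $\mathcal O(n^{-1}\epsilon^{-3/2}\log(1/\epsilon))$ in all cases.
2. $\mathcal O(n^{-1}\epsilon^{-1-m/(2p)}\log(1/\epsilon))$ if $f\in C^p$ with $p\ge2$. In particular, $n^{-1}\epsilon^{-1-o(1)}$ if $f\in C^\infty$.
3. $\mathcal O(n^{-1}\epsilon^{-1}\log^2(1/\epsilon))$ if $f$ and $\mathcal M$ are both real analytic or both semialgebraic.

The constants depend on $f,\mathcal M,\nu,\bar L$ and $p$, but not on $n$ or $W$. Selecting the best of several independent runs gives $\epsilon$-stationarity in expectation, with $\mathcal O(\log(1/\epsilon))$ times as many SFO calls.

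The extra regularity is required only of the average $f$. The local costs and the samples need only satisfy Assumption 3.2.

The next result shows that the cost $1/(n\epsilon)$ is unavoidable near every objective.

**Theorem 3.5 (Lower bound for all algorithms).** Fix $\mathcal M$, a function $f^0$ with Lipschitz gradient, $\nu>0$ and $\epsilon\le1$. Consider the costs $f_i=f^0+\langle a,\cdot\rangle$ with $\|a\|^2\le96D\epsilon/m$. They admit oracles that satisfy Assumption 3.2, with $\bar L$ independent of $\epsilon$, and have the following property. Any algorithm that finds an $\epsilon$-stationary point with probability at least $3/4$ for every such $a$ needs more than $\nu^2/(24n\epsilon)$ samples per node.

For finite $p$, the loss in Corollary 3.4 is a property of the method itself.

**Theorem 3.6 (Sharpness for DPRSRM).** Let $m,p\ge2$ be integers and let $0<\vartheta<\min\{1,m/p\}$. Let $\mathcal M$ be an $m$-dimensional compact submanifold containing the flat cube $[-3,3]^m\times\{0\}$, for example a flattened sphere. Take $n=1$, $B\ge2$, and any parameters

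$$
\alpha=\epsilon^{1/2+o(1)},\qquad\tau=\epsilon^{1+o(1)}.
$$

For each small $\epsilon$ there are an objective with $\|f\|_{C^p}\le1$, an oracle with $\nu=\bar L=1$, and a starting point such that, with probability $1-o(1)$, Algorithm 1 satisfies

$$
\|\operatorname{grad}f(x_k)\|^2>\epsilon\qquad\text{for all }k\le\epsilon^{-1-\vartheta/2}.
$$

Both lower bounds are proved in Appendix C.

## 4. Outline of convergence analysis

The iterates can be slow only at near-critical levels. The difficulty is that the estimator error can lift them back to levels they have already crossed. This error is largest just after a fast descent, and the noise has only two moments. We show that from each time at which the gradient or the error is still large, with probability at least $1/2$, the objective never climbs far again. We then count the slow iterations level by level.

In this section and Appendix B, $C$ denotes a quantity bounded by a fixed power of $n/(1-\sigma_2)$ times a constant depending on $\mathcal M,\nu,\bar L,G_{\max},\Delta$. By (3.1),

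$$
\alpha\le C\theta\sqrt\epsilon,\qquad\tau\le C\epsilon,\qquad
\frac\tau\alpha=\frac{\bar L\sqrt\epsilon}{\sqrt3\,\nu},\qquad
\frac{\bar L^2\alpha^2}{n\tau}=\frac\theta{100}. \tag{4.1}
$$

Every smallness requirement below follows from one of the form $C\epsilon^{1/8}\le1$. This gives the stated form of $\epsilon_0$. In particular, $\tau\le\epsilon^{3/4}$ and $\tau\le\sqrt\alpha$, and Lemma 2.2(1) gives $K_\epsilon\le\epsilon^{-7/4}$.

Fix $K\le\epsilon^{-7/4}$. We analyze the iteration with $B=\infty$ up to the stopping time

$$
\zeta=\min\Big\{K,\ \inf\{k:\max_i\|d_{i,k}\|>B_0\}\Big\}.
$$

Before $\zeta$, it coincides with the iteration for every $B\ge B_0$. Let $\mathbb E_k$ denote expectation given the samples with indices $0,\dots,k$. These samples determine $\mathbf d_k$, $\mathbf s_k$ and $\mathbf x_{k+1}$.

### 4.1 Consensus error

Since $W$ is doubly stochastic, $\hat s_k=\hat d_k$. Put $e_{i,k}=d_{i,k}-\operatorname{grad}f_i(x_{i,k})$ and define the random variables

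$$
\mathsf X_k=|\mathbf x_k-\hat x_k|,\quad \mathsf S_k=|\mathbf s_k|,\quad \mathsf T_k=|\mathbf s_k-\hat d_k|,\quad \mathsf E_k^2=\|\hat e_k\|^2+\tfrac1n|\mathbf e_k|^2 .
$$

**Lemma 4.1.** For $k<\zeta$ we have $\mathsf S_k,\mathsf T_k,\mathsf E_k\le C$ and $\mathsf X_k,\mathsf X_{k+1}\le C\alpha$. Moreover,

$$
\mathbf x_{k+1}=W\mathbf x_k-\alpha\big(\Pi_{\bar x_k}\hat d_k+\boldsymbol\delta_k\big),\qquad|\boldsymbol\delta_k|\le\mathsf T_k+C(\mathsf X_k+\alpha\mathsf S_k). \tag{4.2}
$$

This lemma and the next are proved in Appendix B.

### 4.2 Optimality error

Combine the two network errors into

$$
\mathsf Y_k^2=\mathsf T_k^2+\frac{(1-\sigma_2)^2}{8\alpha^2}\mathsf X_k^2 .
$$

Set $u_k=f(\bar x_k)$ and $g_k=\operatorname{grad}f(\bar x_k)$, and define

$$
b_k=\mathsf E_k^2+\mathsf Y_k^2,\qquad V_k=\|g_k\|^2+b_k,\qquad Z_k=\frac{\mathsf E_k^2}\tau+\frac{\mathsf Y_k^2}{\sqrt\alpha}.
$$

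Thus $b_k$ is the total squared error, and $Z_k$ is a potential for it. By (2.2), $|\mathbf x_k-\bar x_k|^2\le C\alpha^2V_k$. Hence $\mathbf x_k$ is $\epsilon$-stationary whenever $V_k\le\epsilon$.

**Lemma 4.2 (One-step inequalities).** On $\{k<\zeta\}$ we have $\tau Z_k\le b_k\le V_k\le1/\epsilon$, and

$$
u_{k+1}\le u_k-\tfrac\alpha2V_k+4\alpha b_k, \tag{4.3}
$$

$$
\mathbb E_kZ_{k+1}\le Z_k-b_k+\theta\,(V_k+\epsilon/60). \tag{4.4}
$$

Estimates of this type underlie [7, 22], where they are summed in expectation. Here we keep (4.3) pathwise, so that we know at which level each decrease occurs. The next lemma is a ratio form of the domination argument of Lenglart [14].

**Lemma 4.3.** Call a time $t<\zeta$ with $V_t>\epsilon$ *good* if

$$
u_k\le u_t-\frac\alpha4\sum_{j=t}^{k-1}V_j+\frac{16\alpha V_t}\tau+\frac{\alpha\epsilon}{240}(k-t)\qquad\text{for all }t\le k\le\zeta. \tag{4.5}
$$

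On $\{t<\zeta,\ V_t>\epsilon\}$, the conditional probability that $t$ is good, given the samples up to time $t$, is at least $1/2$.

*Proof.* For $t\le k\le\zeta$, put

$$
H_k=Z_k+\sum_{j=t}^{k-1}b_j,\qquad A_k=\frac{64V_t}\tau+\sum_{j=t}^{k-1}\Big(V_j+\frac\epsilon{60}\Big).
$$

The variable $A_{k+1}$ is known at time $k$, and (4.4) gives

$$
\mathbb E_kH_{k+1}\le H_k+\theta(A_{k+1}-A_k).
$$

Since $K\tau\le1/\epsilon$, $V_j\le1/\epsilon$ and $V_t>\epsilon$, we have $A_k\le\epsilon^{-3}A_t$. Therefore

$$
Q_k=\frac{H_k}{A_k}+\theta\log\frac{\epsilon^{-3}A_t}{A_k}
$$

is nonnegative. Stopped at $\zeta$, it is a supermartingale, because

$$
\frac{\mathbb E_kH_{k+1}}{A_{k+1}}\le\frac{H_k}{A_k}+\theta\Big(1-\frac{A_k}{A_{k+1}}\Big)\le\frac{H_k}{A_k}+\theta\log\frac{A_{k+1}}{A_k}.
$$

Its initial value satisfies $Q_t\le\frac1{64}+\frac3{200}\le\frac1{32}$. By the maximal inequality for nonnegative supermartingales, it stays below $1/16$ with conditional probability at least $1/2$. On that event, $\sum_{j=t}^{k-1}b_j\le A_k/16$ for all $t\le k\le\zeta$. Summing (4.3) and inserting this bound gives (4.5). ∎

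**Lemma 4.4 (Counting slow iterations).** For $\gamma\ge2\sqrt\epsilon$, let $I_\gamma=\{t<\zeta:\gamma^2/4<V_t\le\gamma^2\}$. Then

$$
\mathbb E\,\#I_\gamma\le\frac{1026\,(1+\bar L/\nu)}\tau N_f(\gamma)+\frac{0.3\,\epsilon K}{\gamma^2}.
$$

*Proof.* Let $\ell=\lceil512/\tau\rceil$ and $w=16\alpha\gamma^2/\tau$. List the good times of $I_\gamma$ in increasing order. Keep the first one and every $\ell$-th one after it, and call the kept times $t_1<\dots<t_h$. There are at most $\ell h$ good times in $I_\gamma$, so Lemma 4.3 gives

$$
\mathbb E\,\#I_\gamma\le2\ell\,\mathbb Eh.
$$

Each interval $[t_i,t_{i+1})$ contains at least $\ell$ elements of $I_\gamma$. The sum of $V_j$ over it is thus at least $128\gamma^2/\tau$. By (4.5),

$$
u_{t_{i+1}}\le u_{t_i}-w+\frac{\alpha\epsilon}{240}(t_{i+1}-t_i). \tag{4.6}
$$

Let $\Omega=\Sigma_f(\gamma)+[-w,0]$, and let $\varphi(u)$ be the Lebesgue measure of $\Omega\cap(-\infty,u]$. The function $\varphi$ is nondecreasing, $1$-Lipschitz and bounded by $N_f(\gamma)(\gamma+w)$.

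Since $u_{t_i}\in\Sigma_f(\gamma)$, the interval $[u_{t_i}-w,u_{t_i}]$ lies in $\Omega$. Hence $\varphi(u_{t_i}-w)=\varphi(u_{t_i})-w$, and (4.6) gives

$$
\varphi(u_{t_{i+1}})\le\varphi(u_{t_i})-w+\frac{\alpha\epsilon}{240}(t_{i+1}-t_i).
$$

If $h\ge1$, sum over $i$ and use $\varphi(u_{t_h})\ge w$. This yields

$$
h\le N_f(\gamma)\Big(1+\frac\gamma w\Big)+\frac{\epsilon K\tau}{3840\gamma^2},
$$

which also holds when $h=0$. Finally, $\gamma/w\le\bar L/\nu$ by (4.1), and $2\ell\le1026/\tau$. ∎

*Proof of Theorem 3.3.* Sum Lemma 4.4 over $\gamma=2^j\sqrt\epsilon$ for $1\le j\le\lceil\log_2(1/\epsilon)\rceil$. These classes cover the range $\epsilon<V_t\le1/\epsilon$. For $K\ge K_\epsilon$ we obtain

$$
\mathbb E\,\#\{t<\zeta:V_t>\epsilon\}\le\frac{1026(1+\bar L/\nu)\Lambda_f(\epsilon)}\tau+\frac K{10}\le\frac K5. \tag{4.7}
$$

It remains to bound $\mathbb P(\zeta<K)$. Adding $4\alpha$ times (4.4) to (4.3) gives, on $\{k<\zeta\}$,

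$$
\mathbb E_k[u_{k+1}+4\alpha Z_{k+1}]\le u_k+4\alpha Z_k+\alpha\epsilon .
$$

Initially, $\mathbb E\,\mathsf E_0^2\le2\nu^2/n$ and $\mathbb E\,\mathsf Y_0^2\le G_{\max}^2+\nu^2$. By optional stopping and (4.1),

$$
\mathbb E\,\mathsf E_\zeta^2\le\tau\,\mathbb EZ_\zeta\le\tau\,\mathbb EZ_0+\frac{\tau\Delta}{4\alpha}+K\tau\epsilon\le\frac{2\nu^2}n+C\epsilon^{1/4}\le\frac{3\nu^2}n .
$$

If $\zeta<K$, some node has $\|e_{i,\zeta}\|>8\sqrt n\,\nu$, and so $\mathsf E_\zeta^2>64\nu^2/n$. Hence $\mathbb P(\zeta<K)\le3/64$. Together with (4.7), the failure probability at a uniform index is at most $\frac15+\frac3{64}<\frac14$. ∎

*Proof of Corollary 3.4.* An iteration uses two SFO calls per node and one communication round. The three bounds therefore follow from Theorem 3.3 and Lemma 2.2.

For the last claim we use the standard validation step. Make $J=\lceil\log_2(2+G_{\max}^2/\epsilon)\rceil$ independent runs. Compute their projected means $z_1,\dots,z_J$ along a spanning tree. Estimate each $\operatorname{grad}f(z_j)$ from $\lceil J\nu^2/(n\epsilon)\rceil$ fresh samples per node. The estimation errors $\omega_j$ then satisfy $\mathbb E\max_j\|\omega_j\|^2\le\epsilon$.

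All nodes output the candidate $z$ with the smallest estimated norm. Then

$$
\|\operatorname{grad}f(z)\|\le\min_j\|\operatorname{grad}f(z_j)\|+2\max_j\|\omega_j\|,
$$

so

$$
\mathbb E\|\operatorname{grad}f(z)\|^2\le2(\epsilon+4^{-J}G_{\max}^2)+8\epsilon\le12\epsilon .
$$

The consensus error is zero. Replacing $\epsilon$ by $\epsilon/12$ finishes the proof. ∎

## 5. Conclusions and Limitations

On a fixed compact submanifold, the cost of recursive momentum is controlled by the near-critical values of the objective. For analytic, semialgebraic and $C^\infty$ problems, finding a stationary point has the same exponent in $\epsilon$ as estimating one gradient.

The quantity $\Lambda_f$ can be exponential in $m$, so in high dimension the gain may appear only at very small $\epsilon$. The results are therefore consistent with the dimension-free lower bounds [1, 2]. Choosing the horizon requires an upper bound on $\Lambda_f$, although choosing $\alpha$ and $\tau$ does not.

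Theorem 3.6 concerns DPRSRM at the stated parameter scales, and other algorithms or tunings may do better for finite $p$. We have not optimized constants or logarithms, and we report no experiments.

## References

[1] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari, K. Sridharan. Second-order information in non-convex stochastic optimization: power and limitations. COLT, 2020.

[2] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program. 199, 2023.

[3] J. Bolte, A. Daniilidis, A. Lewis. The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. SIAM J. Optim. 17, 2007.

[4] S. Bubeck, D. Mikulincer. How to trap a gradient flow. COLT, 2020.

[5] S. Chen, A. Garcia, M. Hong, S. Shahrampour. Decentralized Riemannian gradient descent on the Stiefel manifold. ICML, 2021.

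[6] A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. NeurIPS, 2019.

[7] K. Deng, J. Hu. Decentralized projected Riemannian stochastic recursive momentum method for smooth optimization on compact submanifolds. arXiv:2412.02382, revised version.

[8] I. Fatkhullin, J. Etesami, N. He, N. Kiyavash. Sharp analysis of stochastic optimization under global Kurdyka–Łojasiewicz inequality. NeurIPS, 2022.

[9] H. Federer. Curvature measures. Trans. Amer. Math. Soc. 93, 1959.

[10] D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. COLT, 2019.

[11] A. Han, J. Gao. Riemannian stochastic recursive momentum method for non-convex optimization. IJCAI, 2021.

[12] C. Josz. Global convergence of the gradient method for functions definable in o-minimal structures. Math. Program. 202, 2023.

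[13] K. Kurdyka. On gradients of functions definable in o-minimal structures. Ann. Inst. Fourier 48, 1998.

[14] E. Lenglart. Relation de domination entre deux processus. Ann. Inst. H. Poincaré B 13, 1977.

[15] C. J. Li, W. Mou, M. Wainwright, M. Jordan. ROOT-SGD: sharp nonasymptotics and asymptotic efficiency in a single algorithm. COLT, 2022.

[16] S. Li, J. Hu. PLADOS: a parameter-free landing algorithm for decentralized optimization on the Stiefel manifold. arXiv:2610.07750.

[17] E. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

[18] C. Stone. Optimal global rates of convergence for nonparametric regression. Ann. Statist. 10, 1982.

[19] Y. Sun, C. Bao. Randomized query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle. arXiv:2612.46252.

[20] S. Vavasis. Black-box complexity of local minimization. SIAM J. Optim. 3, 1993.

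[21] H. Whitney. A function not constant on a connected set of critical points. Duke Math. J. 1, 1935.

[22] R. Xin, U. Khan, S. Kar. A hybrid variance-reduced method for decentralized stochastic non-convex optimization. ICML, 2021.

[23] Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. Math. Ann. 264, 1983.

[24] Y. Yomdin, G. Comte. *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Math. 1834, Springer, 2004.

[25] J. Zhao, X. Wang, J. Lei. Distributed Riemannian stochastic gradient tracking algorithm on the Stiefel manifold. Automatica 184, 2026.

## Appendix A. Technical Lemmas

We use three published results.

**Lemma A.1 (Quantitative Sard theorem [23], [24, Chapter 9]).** Let $F$ be a real $C^p$ function on the closed unit ball of $\mathbb R^m$, with $p\ge2$ and $\|D^pF\|\le1$. For $\gamma\ge0$ and $0<w\le1$, the set $F(\{\|\nabla F\|\le\gamma\})$ can be covered by at most

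$$
c(m,p)\big(w^{-m/p}+\gamma\,w^{-1-(m-1)/p}\big)
$$

intervals of length $w$.

**Lemma A.2 (Łojasiewicz inequality; see [3, 13]).** Let $F$ be real analytic, or $C^1$ and semialgebraic, near a critical point $z\in\mathbb R^m$. There are $c>0$ and $\beta\in(0,1)$ such that $|F(x)-F(z)|^\beta\le c\|\nabla F(x)\|$ near $z$.

**Lemma A.3 (Whitney extension [17, Chapter VI]).** Let $p<\bar p<p+1$, and let $F$ be smooth near a compact set $\mathcal T\subset\mathbb R^m$. Suppose that, for all $0\le j\le p$ and $x,x'\in\mathcal T$,

$$
\|D^jF(x)\|\le A,\qquad
\Big\|D^jF(x')-\sum_{i=0}^{p-j}\frac{D^{j+i}F(x)[x'-x]^i}{i!}\Big\|\le A\|x'-x\|^{\bar p-j}.
$$

Then some function on $\mathbb R^m$ with $C^p$ norm at most $c(m,\bar p)A$ agrees with $F$ to order $p$ on $\mathcal T$.

*Proof of Lemma 2.2.* Part 1 follows by summing $N_f(\gamma)\le1+\Delta/\gamma$.

For part 2, cover $\mathcal M$ by finitely many charts, normalize $f$ in each, and apply Lemma A.1 with $w=\gamma$. This gives $N_f(\gamma)=\mathcal O(\gamma^{-m/p})$ for $\gamma\le1$. For $\gamma>1$ we have $N_f(\gamma)\le1+\Delta$. Summing over the dyadic scales proves the claim.

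For part 3, use analytic or semialgebraic charts. Every $z\in\mathcal M$ has a neighborhood on which

$$
|f(x)-f(z)|\le c_z\|\operatorname{grad}f(x)\|.
$$

At critical points this follows from Lemma A.2, and elsewhere from continuity. Finitely many such neighborhoods cover $\mathcal M$. Thus $\Sigma_f(\gamma)$ lies within $\mathcal O(\gamma)$ of a fixed finite set, and $N_f$ is bounded. ∎

## Appendix B. Proof of Section 4

### B.1 Proof of Lemma 4.1

The tracking update gives

$$
\mathsf T_{k+1}\le\sigma_2\mathsf T_k+|\mathbf d_{k+1}-\mathbf d_k|. \tag{B.1}
$$

For $k<\zeta$ it follows that $\mathsf T_k\le2B_0/(1-\sigma_2)$ and $\mathsf S_k\le S_*:=3B_0/(1-\sigma_2)$. Also $\|e_{i,k}\|\le B_0+G_{\max}$, so $\mathsf E_k\le C$.

Let $v_{i,k}=\Pi_{x_{i,k}}s_{i,k}$. Apply (2.1) at $x_{i,k}$ with

$$
z=\sum_jW_{ij}(x_{j,k}-x_{i,k})-\alpha v_{i,k}.
$$

The normal part of $z$ has norm at most $C\mathsf X_k^2$. Hence

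$$
\mathbf x_{k+1}=W\mathbf x_k-\alpha\mathbf v_k+\mathbf r_k,\qquad|\mathbf r_k|\le C(\mathsf X_k^2+\alpha^2\mathsf S_k^2).
$$

In particular, $\mathsf X_{k+1}\le\sigma_2\mathsf X_k+\alpha S_*+|\mathbf r_k|$. Suppose that $\mathsf X_k\le2\alpha S_*/(1-\sigma_2)$. Then $|\mathbf r_k|\le C\alpha^2\le\alpha S_*$, and the same bound holds for $\mathsf X_{k+1}$. Since $\mathsf X_0=0$, induction proves the bound on $\mathsf X$. It also gives $|\mathbf r_k|\le C\alpha(\mathsf X_k+\alpha\mathsf S_k)$.

Finally,

$$
v_{i,k}-\Pi_{\bar x_k}\hat d_k=\Pi_{x_{i,k}}(s_{i,k}-\hat d_k)+(\Pi_{x_{i,k}}-\Pi_{\bar x_k})\hat d_k .
$$

By (2.1) and (2.2), the stack of these vectors has norm at most $\mathsf T_k+C\mathsf X_k$. This proves (4.2). ∎

### B.2 Proof of Lemma 4.2

Fix $k<\zeta$ and omit the index $k$ where possible. The chain $\tau Z\le b\le V\le1/\epsilon$ follows from $\tau\le\sqrt\alpha$ and Lemma 4.1.

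By definition, $\mathsf X\le C\alpha\mathsf Y$. By (2.2),

$$
\|\hat d-g\|\le\mathsf E+2\bar L\mathsf X,\qquad \mathsf S\le\|\hat d\|+\mathsf T\le\|g\|+\mathsf E+2\mathsf Y. \tag{B.2}
$$

Let $\mathsf U=|\mathbf x_{k+1}-\mathbf x_k|$. For $x\in\mathcal M$ we have $\|\mathcal P_{\mathcal M}(y)-x\|\le2\|y-x\|$. Thus $\mathsf U\le4\mathsf X+2\alpha\mathsf S$, and

$$
\mathsf U^2\le24\alpha^2V+C\alpha^2\mathsf Y^2. \tag{B.3}
$$

*Step 1: estimator error.* Put $\chi_i(x)=\operatorname{grad}f_i(x,\xi_{i,k+1})-\operatorname{grad}f_i(x)$. Then $e_{i,k+1}=(1-\tau)e_{i,k}+\eta_i$, where

$$
\eta_i=\tau\chi_i(x_{i,k+1})+(1-\tau)\big(\chi_i(x_{i,k+1})-\chi_i(x_{i,k})\big).
$$

Conditionally on the past, the $\eta_i$ are independent and centered. Hence

$$
\mathbb E_k|\boldsymbol\eta|^2\le2\tau^2\nu^2+2\bar L^2\mathsf U^2,\qquad \mathbb E_k\|\hat\eta\|^2=\tfrac1n\mathbb E_k|\boldsymbol\eta|^2 .
$$

Therefore $\mathbb E_k\mathsf E_{k+1}^2\le(1-\tau)\mathsf E^2+\frac4n(\tau^2\nu^2+\bar L^2\mathsf U^2)$. By (B.3) and (4.1),

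$$
\frac{\mathbb E_k\mathsf E_{k+1}^2}\tau\le\frac{\mathsf E^2}\tau-\mathsf E^2+\frac{4\tau\nu^2}n+0.96\,\theta V+C\mathsf Y^2. \tag{B.4}
$$

*Step 2: tracking and consensus errors.* We have

$$
d_{i,k+1}-d_{i,k}=\operatorname{grad}f_i(x_{i,k+1})-\operatorname{grad}f_i(x_{i,k})-\tau e_{i,k}+\eta_i .
$$

So $\mathbb E_k|\mathbf d_{k+1}-\mathbf d_k|^2\le C(\alpha^2V+\tau^2)$. For $0\le\lambda<1$, convexity gives $(\lambda a+a')^2\le\lambda a^2+a'^2/(1-\lambda)$. Applying this to (B.1) yields

$$
\mathbb E_k\mathsf T_{k+1}^2\le\sigma_2\mathsf T^2+C(\alpha^2V+\tau^2).
$$

Let $\varsigma=(1+\sigma_2)/2$. By (4.2), $\mathsf X_{k+1}\le\varsigma\mathsf X+\alpha\mathsf T+C\alpha^2\mathsf S$. The same convexity inequality gives

$$
\mathsf X_{k+1}^2\le\varsigma\mathsf X^2+\frac{4\alpha^2}{1-\sigma_2}\mathsf T^2+C\alpha^4V .
$$

Combining the last two displays,

$$
\mathbb E_k\mathsf Y_{k+1}^2\le\varsigma\mathsf Y^2+C(\alpha^2V+\tau^2). \tag{B.5}
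$$

Divide (B.5) by $\sqrt\alpha$ and add (B.4). For $\epsilon\le\epsilon_0$, (4.1) ensures that

$$
\frac{1-\varsigma}{\sqrt\alpha}\ge C+1,\qquad C\alpha^{3/2}\le0.04\,\theta,\qquad \frac{C\tau^2}{\sqrt\alpha}\le\frac{\tau\nu^2}n .
$$

Since $5\tau\nu^2/n=\theta\epsilon/60$, we obtain (4.4).

*Step 3: descent.* Averaging (4.2) and using (B.2) gives

$$
\hat x_{k+1}=\hat x_k-\alpha(g+\omega),\qquad\|\omega\|\le\mathsf E+\mathsf Y+C\alpha\sqrt V .
$$

The segment from $\hat x_k$ to $\hat x_{k+1}$ lies within $C\alpha$ of $\mathcal M$. There, $\phi=f\circ\mathcal P_{\mathcal M}$ has a Lipschitz gradient. Moreover, $\phi(\hat x_k)=u_k$ and $\|\nabla\phi(\hat x_k)-g\|\le C\mathsf X\le C\alpha\sqrt V$. Therefore

$$
\begin{aligned}
u_{k+1}&\le u_k-\alpha\|g\|^2+\alpha\|g\|(\mathsf E+\mathsf Y)+C\alpha^2V\\
&\le u_k-\tfrac34\alpha\|g\|^2+2\alpha b+C\alpha^2V .
\end{aligned}
$$

Substituting $\|g\|^2=V-b$ and using $C\alpha\le1/4$ proves (4.3). ∎

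## Appendix C. Proof of the lower bounds

### C.1 Proof of Theorem 3.5

This is the standard Gaussian location argument. Let the oracle return $\operatorname{grad}f^0(x)+\Pi_x(a+\xi)$, with $\xi\sim\mathcal N(0,\frac{\nu^2}mI_D)$. Its variance is $\nu^2$, and it is mean-square Lipschitz by (2.1).

Draw $a\sim\mathcal N(0,\frac{24\epsilon}mI_D)$. By Markov's inequality, $\|a\|^2\le96D\epsilon/m$ with probability at least $3/4$. An algorithm as in the statement thus succeeds with overall probability at least $9/16$.

Suppose that it uses at most $\nu^2/(24\epsilon)$ samples in total. Reveal to it the whole vector $a+\xi$ for each sample. The posterior of $a$ is Gaussian with covariance $vI_D$, where $1/v\le m/(12\epsilon)$. Given the data and the output, $\operatorname{grad}f(\bar x)$ is therefore Gaussian on $T_{\bar x}\mathcal M$ with covariance $vI_m$.

Among balls of a given radius, the one centered at the mean has the largest Gaussian mass. By the Chernoff bound, the success probability is at most

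$$
\mathbb P(\chi_m^2\le m/12)\le(e/12)^{m/2}<\tfrac12 .
$$

This is a contradiction. ∎

### C.2 Proof of Theorem 3.6

We build a valley along a finite-depth version of Whitney's arc [21]. In each smallest cell, a fast descent creates an estimator error. Two shallow passages with opposite directions follow. Whatever the sign of the error, one of them blocks the iterate until the error has decayed.

Choose $\bar p\in(p,p+1)$, $\kappa$ and $\eta>0$ such that

$$
\vartheta\bar p<\kappa<\min\{m,p\},\qquad(\tfrac12-4\eta)\kappa/\bar p>\vartheta/2 .
$$

Put $\lambda=2^{-m/\kappa}<1/2$. Choose an integer $J$ so that $r=\lambda^J$ satisfies $r^{\bar p}\asymp\epsilon^{1/2-4\eta}$, and put $G=r^{\bar p-1}$. Constants in this proof are independent of $\epsilon$. We will use

$$
G\gg\sqrt\epsilon,\qquad \alpha G\ll r,\qquad \tau r\ll\alpha G . \tag{C.1}
$$

*Step 1: the arc.* Let $\mathbf i$ be the first coordinate vector, and let $\mathcal Q=[-1,1]^m$. The *axis* of a cube is the segment through its center parallel to $\mathbf i$. The *children* of $\mathcal Q$ are the $2^m$ disjoint cubes $z+\lambda\mathcal Q$ with $z\in\{\pm\frac12\}^m$.

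Since $m\ge2$, we can fix a smooth embedded arc from $-\mathbf i$ to $\mathbf i$ with the following properties.

- It lies in the interior of $\mathcal Q$ apart from its ends, and it follows the axis near both ends.
- It meets each child exactly in that child's axis, traversed in direction $\mathbf i$, and it is straight slightly beyond.
- It contains, in this order, three disjoint straight segments with directions $\mathbf i,\mathbf i,-\mathbf i$.

For $m=2$, cross the upper two children, return between the rows, and cross the lower two. For $m\ge3$, the connecting arcs can be chosen disjoint by general position.

Replace the axis of each child by a scaled copy of the arc. Repeat until every cube of generation $J$ contains a copy. This gives a smooth arc $\Gamma(t)$, parametrized by length, that visits $2^{mJ}=r^{-\kappa}$ last-generation cubes in succession. In each of them, call the three marked segments the *noise segment* and the two *gates*. Prolong $\Gamma$ along the axis outside $\mathcal Q$.

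On the original arc, fix a smooth function $\varrho$ with values in $[\lambda,1]$. Let it equal $1$ near the ends and $\lambda$ near the children. Define a width $\rho(t)$ by

- $\rho=\rho_0\lambda^j\varrho$ on the part of $\Gamma$ in a cube of generation $j<J$ but in none of its children, with $\varrho$ transported to that copy;
- $\rho=\rho_0r$ in the last-generation cubes;
- $\rho=\rho_0$ on the prolongations.

Within distance $c\lambda^j$ of a point of generation $j$, the curve $\Gamma$ is a single scaled piece of one fixed smooth arc. Hence, for a small constant $\rho_0$, the coordinates

$$
x=\Gamma(t)+y,\qquad y\perp\Gamma'(t),\qquad\|y\|\le2\rho(t)
$$

are smooth and injective, with bounds at scale $\rho$ that are uniform in $J$. Also $|\rho'|+\rho\|\Gamma''\|=\mathcal O(\rho_0)$. Let $\mathcal T$ be the part of this tube where $\|y\|\le\rho(t)$ and $\Gamma(t)\in\mathcal Q$.

*Step 2: the objective.* For a small constant $c_0$, set $h(t)=c_0\rho(t)^{\bar p-1}$. Inside each gate, lower $h$ by a fixed smooth cutoff at scale $r$. Do this so that $h=3\sqrt\epsilon$ on the middle third, $h\ge3\sqrt\epsilon$ throughout, and $h$ is unchanged near the ends. With $\Gamma(0)=-\mathbf i$, define

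$$
f(x)=-\int_0^th+c_0\rho(t)^{\bar p-2}\|y\|^2 .
$$

By scaling, $\|D^jf\|\le Cc_0\rho^{\bar p-j}$ for $1\le j\le p+1$. Over the part of the tube belonging to one cube of generation $j$, the oscillation of $f$ is at most

$$
Cc_0\lambda^{j\bar p}\sum_{i\ge0}(2^m\lambda^{\bar p})^i\le Cc_0\lambda^{j\bar p}, \tag{C.2}
$$

because $\kappa<\bar p$.

We now check the hypothesis of Lemma A.3 with $A=Cc_0$. Take $x,x'\in\mathcal T$, and let $\rho_*$ be the larger of their widths. If $\|x-x'\|\le\rho_*/4$, the segment between them lies in the doubled tube. Taylor's theorem then gives the required bounds.

Otherwise, every term involving a derivative of positive order already obeys the required bound. It remains to show that $|f(x)-f(x')|\le Cc_0\|x-x'\|^{\bar p}$. Take the smallest cube that contains both base points on $\Gamma$, and let $j$ be its generation. Either the base points lie in different children, or one of them lies in no child and $\rho_*\ge c\lambda^j$. In both cases $\lambda^j\le C\|x-x'\|$, and (C.2) applies.

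Extend $f$ by Lemma A.3, cut it off outside $2\mathcal Q$, and set it to zero on the rest of $\mathcal M$. For small $c_0$, we have $\|f\|_{C^p}\le1$, and $\operatorname{grad}f$ is $\frac12$-Lipschitz. On $\mathcal T$,

$$
\nabla f=-(1+\mathcal O(\rho_0))\,h(t)\,\Gamma'(t)+2c_0\rho^{\bar p-2}y . \tag{C.3}
$$

The $\mathcal O(\rho_0)$ term vanishes on the noise segments and the gates. In particular, $\|\nabla f\|>\sqrt\epsilon$ throughout $\mathcal T$.

*Step 3: the oracle.* On each last-generation cube, with center $z$, put

$$
\psi(x)=\epsilon^\eta r^2\psi_0((x-z)/r),
$$

and let $\psi=0$ elsewhere. Here $\psi_0$ is a fixed smooth function supported in the interior of $\mathcal Q$. We choose it so that, within the tube, $\psi$ is supported over the interior of the noise segment. There it is a nonzero function of the first coordinate alone.

The oracle returns $\nabla f+\xi\nabla\psi$, where $\xi$ is a uniform random sign. For small $\epsilon$, it satisfies Assumption 3.2 with $\nu=\bar L=1$.

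Start at $x_0=-\mathbf i$. As long as the iterates stay in $\mathcal T$ and clipping is inactive, $d_k=\nabla f(x_k)+e_k\mathbf i$ for a scalar $e_k$. We have $e_0=0$ and

$$
\begin{aligned}
x_{k+1}&=x_k-\alpha(\nabla f(x_k)+e_k\mathbf i),\\
e_{k+1}&=(1-\tau)e_k+\xi_{k+1}a_k,\qquad a_k=\partial_1\psi(x_{k+1})-(1-\tau)\partial_1\psi(x_k).
\end{aligned}
$$

Consider the auxiliary process in which $e_k$ is truncated to $[-\epsilon^{\eta/2}G,\epsilon^{\eta/2}G]$ in the first line only. Stop it once it has passed the final last-generation cube.

*Step 4: the iterates stay in the tube.* Each step of the auxiliary process has length $\mathcal O(\alpha\rho^{\bar p-1})=o(\rho)$. If $\|y\|\ge\rho/2$, then by (C.3) one step changes $\|y\|-\rho(t)$ by at most

$$
-\alpha c_0\rho^{\bar p-1}\big(1-\mathcal O(\rho_0)-o(1)\big)<0 .
$$

So the process stays in $\mathcal T$. Likewise, $t$ increases by an amount of order $\alpha\rho^{\bar p-1}$ wherever $h$ has not been lowered.

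By (C.1), $|a_k|\le C\epsilon^\eta\alpha G$. Since $\alpha^2/\tau=\epsilon^{o(1)}$, Azuma's inequality gives

$$
\mathbb P(|e_k|>\epsilon^{\eta/2}G)\le2\exp(-\epsilon^{-\eta+o(1)}).
$$

Hence, with probability $1-o(1)$, truncation is inactive for all $k\le\epsilon^{-2}$. On this event $\|d_k\|<2\le B$, so the auxiliary process coincides with Algorithm 1.

*Step 5: each cube causes a delay with constant probability.* Condition on the time $k$ at which the auxiliary process enters a noise segment, and on its past. Let $k'$ be the exit time. Then $k'-k\asymp r/(\alpha G)\ll1/\tau$.

A fixed fraction of these steps lie where $|\partial_1^2\psi|\ge c\epsilon^\eta$. At such steps, $|a_j|\asymp\epsilon^\eta\alpha G$ by (C.1). Consequently,

$$
Y=(1-\tau)^{k-k'}e_{k'}
$$

equals $e_k$ plus a stopped martingale whose quadratic variation lies between $cv^2$ and $Cv^2$, where

$$
v^2=\epsilon^{2\eta}\alpha Gr=\epsilon^{1-2\eta+o(1)}\gg\epsilon .
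$$

Thus $\mathbb EY^2\ge e_k^2+cv^2$. Burkholder's inequality gives $\mathbb EY^4\le C(e_k^4+v^4)$. By the Paley–Zygmund inequality, $|e_{k'}|\ge20\sqrt\epsilon$ with conditional probability at least a constant $c_1>0$.

Suppose this event occurs. The iterate cannot return to the noise segment, because $t$ increases just beyond it. Until the iterate reaches the next noise segment, the error is simply multiplied by $1-\tau$ at each step. For $\lfloor1/\tau\rfloor$ such steps, it keeps its sign and has magnitude at least $5\sqrt\epsilon$.

In the middle thirds of the two gates, the increments of $t$ are $\alpha(3\sqrt\epsilon-e_j)$ and $\alpha(3\sqrt\epsilon+e_j)$. One of these is negative throughout that period. Steps have length $o(r)$, so the iterate cannot jump over that middle third. It therefore spends at least $\lfloor1/\tau\rfloor$ steps in this cube.

Count every cube that is never reached as delayed. The number of delayed cubes then stochastically dominates a binomial variable with parameters $r^{-\kappa}$ and $c_1$. With probability $1-o(1)$, passing all the cubes takes at least

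$$
\frac{c_1}4\,\frac{r^{-\kappa}}\tau=\epsilon^{-1-(1/2-4\eta)\kappa/\bar p+o(1)}>\epsilon^{-1-\vartheta/2}
$$

steps. Until then the iterates lie in $\mathcal T$, where $\|\nabla f\|^2>\epsilon$. Step 4 transfers this conclusion to Algorithm 1. ∎
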